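# How Many Frequencies Must Be Unconfounded? Deconfounding Time Series Beyond the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal effect of one time series on another can be estimated despite a hidden confounder if the confounder is sparse in the frequency domain. Existing guarantees require that most frequencies be unconfounded. We ask how many are needed when the covariate has a Gaussian component that is independent of the confounder but is not observed separately. Suppose that there are $d$ covariates and that an unknown set of $m\le N/2$ out of $N$ frequencies is unconfounded. We prove that the minimax error becomes finite at $m=d+1$, and we determine it up to constants for every such $m$. For $\log N\ll m\ll N$ we also find its exact leading constant. At a fixed signal-to-noise ratio, uniformly consistent estimation is possible if and only if $m\gg N/\sqrt{\log N}$. When a fixed pair of processes is sampled ever more finely, $d+1$ unconfounded frequencies suffice. If the noise is only known to be white, least trimmed squares on a minority of the frequencies is rate-optimal. For Gaussian noise, the optimum is attained by an estimator based on the Fejér kernel.

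**KEYWORDS:** Breakdown point, causal inference, confounding, minimax estimation, robust regression, time series analysis

## 1 Introduction and Related Work

Hidden common causes are a main obstacle to learning causal effects from observational data. For time series, Schur and Peters (2024) propose to assume that the confounder is sparse in a known basis. After a change of basis, the confounded frequencies become outliers in a linear model. Their method, DecoR, applies a robust regression algorithm to this model. They analyse two such algorithms: a brute force search over subsets (BFS), which is least trimmed squares (Rousseeuw, 1984), and Torrent (Bhatia et al., 2015).

This reduction comes with the breakdown point of robust regression. If the confounder equals a multiple of the covariate on half of the frequencies, then two slopes explain the data equally well. Schur and Peters (2024, Section 4) accordingly note that consistency is impossible once half of the frequencies are confounded.

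In this counterexample, however, the confounder determines the covariate on the frequencies concerned. A covariate often has other causes as well. In the simulations of Schur and Peters (2024), for instance, it is the sum of the confounder and an independent Gaussian process. We therefore ask: *if the covariate has exogenous variation, how many frequencies must be unconfounded?*

We answer this question by computing the minimax error. Let $\sigma$ be the noise level and $\tau$ the size of the exogenous variation. If $m$ out of $N$ frequencies are unconfounded and $d<m\le N/2$, the minimax error is of order
$$
\frac{\sigma}{\tau}\,\frac{(N/m)^{m/(m-d)}}{\sqrt{\log(e+m/\log N)}} .
$$
For $\log N\ll m\ll N$, the leading constant is $\sqrt{\pi/2}$. Apart from its $m$ vanishing coefficients, the confounder is unrestricted, and so is its effect on the covariate. Estimation remains possible because every wrong slope leaves part of the exogenous variation in the residuals, and the confounder cannot cancel that part.

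A majority of outliers is known to be tolerable when the outliers are independent of the covariates (Suggala et al., 2019; d'Orsi et al., 2021). For fixed $d$, consistency then holds for $m\gg\sqrt N$. Compton and Schramm (2026) lower this to roughly $N^{1/4}$ for symmetric unimodal errors, and they observe that $d+1$ noiseless samples determine the coefficient in their planted model. Errors that are independent of the covariates, however, describe precisely the case without confounding.

Diakonikolas et al. (2026) allow the outlying responses to depend on the covariates. They obtain a rate of order $1/\sqrt{\log N}$ when a small constant fraction of randomly selected responses is contaminated. Kotekal and Gao (2024) find a similar logarithm for location estimation under mean shifts, where a majority of inliers is necessary. With a majority of arbitrary outliers, one can only return a list of candidates (Karmalkar et al., 2019). For invalid instruments, Guo et al. (2018) obtain a unique answer by assuming a plurality rule. Closest in spirit is the smoothed analysis of subspace recovery by Bhaskara et al. (2019). There, the outliers are randomly perturbed in all directions, and the aim is an efficient algorithm with a polynomial error bound. To our knowledge, neither the minimax error nor the consistency threshold was previously known for our model.

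We borrow three ideas. The deconvolved Fejér kernel was used by Jin and Cai (2007) and Jin (2008) to estimate the proportion of zero means. Lower bounds that match characteristic functions on an interval appear in Cai and Jin (2010) and Kotekal and Gao (2024). Bounding the distance from a perturbed column to the span of the others is standard in smoothed analysis (Sankar et al., 2006).

Section 2 introduces the model. Section 3 contains the estimators and the minimax theorem, and Section 4 draws the consequences for time series. All proofs are in the appendix.

## 2 Deconfounding with Exogenous Variation

We add one assumption to the model of Schur and Peters (2024), namely the decomposition of $X$ below.

**Setting 1.** For $t\in[0,1]$, let
$$
X_t=H_t+\epsilon_t\in\mathbb R^d,\qquad Y_t=X_t^\top\beta+U_t+\eta_t\in\mathbb R .
$$
Here $(H,U)$, $\epsilon$ and $\eta$ are independent, $\epsilon$ is a centred Gaussian process, and the $\eta_t$ are i.i.d. $\mathcal N(0,\sigma_\eta^2)$. We observe $(X_{l/n},Y_{l/n})$ for $l=1,\dots,n$.

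The joint law of $(H,U)$ is arbitrary. For example, $H$ may be a nonlinear function of the whole path of $U$. Since $\epsilon$ is not observed, it cannot be used as an instrument.

Given an orthonormal basis $(\phi_k)$ of $L^2([0,1])$, write $\widetilde V_k=n^{-1}\sum_{l=1}^nV_{l/n}\phi_k(l/n)$. We call the basis *discretely orthonormal* if the matrix $(n^{-1/2}\phi_k(l/n))_{k,l\le n}$ is orthogonal. In that case the $\widetilde\eta_k$ are i.i.d. $\mathcal N(0,\sigma_\eta^2/n)$.

Suppose that the covariance of $(\widetilde\epsilon_k)_{k\le N}$ dominates $\tau^2I$ for some $N\le n$. This vector is then distributed as $\tau$ times a standard Gaussian vector plus an independent remainder. Absorbing the remainder into $\widetilde H$ leads to the following regression problem.

**Setting 2.** Let $\sigma,\tau>0$. We observe
$$
x_k=h_k+\tau\xi_k,\qquad y_k=x_k^\top\beta+u_k+\sigma z_k,\qquad k=1,\dots,N .
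$$
The $\xi_k\sim\mathcal N(0,I_d)$ and $z_k\sim\mathcal N(0,1)$ are independent of each other and of $(h,u)$. Almost surely, at least $m$ of the $u_k$ are zero.

In the *white noise variant* of Setting 2, the vector $z$ is still independent of $(h,u,\xi)$, but it may have any law with mean zero and identity covariance.

## 3 Theoretical Guarantees for Robust Regression

For $S\subseteq\{1,\dots,N\}$, let $X_S$ be the matrix with rows $x_k^\top$, $k\in S$. Define $y_S$ likewise, and let $\mathrm{RSS}(S)=\min_b\|y_S-X_Sb\|_2^2$.

### 3.1 Guarantees for BFS

For $j>d$, define
$$
w(j)=\frac1{\sqrt{j-d}}\binom Nj^{1/(j-d)} .
$$
Our first result says that a good fit on any subset certifies a good estimate. It uses neither sparsity nor the distribution of the noise.

**Lemma 1.** *Let $x_k=h_k+\tau\xi_k$ and $y_k=x_k^\top\beta+v_k$, where $(h,v)$ is independent of the standard Gaussian $\xi$. Let $\zeta\in(0,1)$. With probability at least $1-\zeta$, for all $S$ with $|S|>d$ and all $b\in\mathbb R^d$,*
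$$
\|b-\beta\|_\infty\le\frac{2\sqrt e\,d}{\zeta\tau}\,w(|S|)\,\|y_S-X_Sb\|_2 .
$$

BFS with subset size $m$ returns the least squares fit on the set of size $m$ with the smallest RSS. We also consider *weighted BFS*, which selects the set minimizing $w(|S|)^2\,\mathrm{RSS}(S)$ among all sets with $|S|>d$. Weighted BFS does not use $m$, $\sigma$ or $\tau$.

**Theorem 1.** *Assume the white noise variant of Setting 2 with $m>d$. With probability at least $1-2\zeta$, both BFS with subset size $m$ and weighted BFS satisfy*
$$
\|\hat\beta-\beta\|_\infty\le\frac{2\sqrt e\,d}{\zeta^{3/2}}\,\frac\sigma\tau\Big(\frac{eN}m\Big)^{m/(m-d)} .
$$

Appendix A.1 proves both statements. In particular, BFS does not break down at $m=N/2$. For $m=d+1$ it needs only $\binom N{d+1}$ least squares fits.

### 3.2 Guarantees for the Fejér Estimator

If $\sigma/\tau$ is fixed, the bound of Theorem 1 does not tend to zero. With Gaussian noise one can do better by deconvolving the residuals. Put $\ell=\log(m/\log N)$ and $T=(\ell-\sqrt\ell)^{1/2}$, and define
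$$
K(r)=\int_{-1}^1(1-|\omega|)\,e^{T^2\omega^2/2}\cos(T\omega r)\,d\omega,\qquad \psi(r)=T^{-2}(1+|r|)^{-3/2}.
$$
For $Z\sim\mathcal N(0,1)$ and $a\in\mathbb R$,
$$
\mathbb E K(a+Z)=F(Ta),\qquad F(t):=\int_{-1}^1(1-|\omega|)\cos(\omega t)\,d\omega=\Big(\frac{\sin(t/2)}{t/2}\Big)^2. \tag{1}
$$
The Fejér kernel $F$ is nonnegative, with $F(0)=1$ and $\int F=2\pi$. Summing $K$ over the residuals thus counts, in expectation, those whose noiseless part is within about $1/T$ of zero. The small term $\psi$ will absorb the fluctuations of this count.

**Algorithm 1 (Fejér estimator).** Call a pair $(b,s)\in\mathbb R^d\times(0,\infty)$ *accepted* if
$$
\Lambda(b,s):=\sum_{k=1}^N(K+\psi)\Big(\frac{y_k-x_k^\top b}s\Big)>m\Big(1-\frac1T\Big).
$$

(a) *Unknown $\sigma,\tau$.* Take accepted pairs $(b_j,s_j)$ such that $s_j$ tends to the infimum of all accepted scales. Return a limit point of $(b_j)$.

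(b) *Known $\sigma,\tau$.* Let $\mathcal B=\{b:(b,\sigma)\text{ is accepted}\}$ and
$$
r_*=\sqrt{2\pi}\;\frac\sigma\tau\,\frac N{mT}\,\frac{T+2}{T-2},\qquad \mathcal C=\Big\{b\in\mathcal B:\sup_{b'\in\mathcal B}\|b-b'\|_2\le r_*\Big\}.
$$
Return the centre of the smallest closed axis-parallel box containing $\mathcal C$.

In either case, return $0$ if the output is undefined. Version (a) is an S-estimator in the spirit of Rousseeuw and Yohai (1984), with an oscillating loss.

**Theorem 2.** *Assume Setting 2. There is a constant $\ell_0(d)$ such that the following holds whenever $\ell\ge\ell_0(d)$. With probability at least $1-1/N$, version (a) satisfies $\|\hat\beta-\beta\|_2\le r_*$ and version (b) satisfies $\|\hat\beta-\beta\|_\infty\le r_*/2$.*

The proof is in Appendix A.2.

### 3.3 The Minimax Error

Fix $d$ and $\zeta\in(0,1/2)$. Let $R(N,m)$ be the infimum of all $r$ for which some estimator satisfies
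$$
\mathbb P(\|\hat\beta-\beta\|_\infty>r)\le\zeta
$$
for every $\beta$ and every law of $(h,u)$ allowed in Setting 2. The estimator may use $m$, $\sigma$ and $\tau$. Let $R^{\rm w}(N,m)$ be the same quantity for the white noise variant.

**Theorem 3 (Minimax error).**

(i) *If $m\le d$ and $N\ge2d$, then $R(N,m)=\infty$.*

(ii) *For all $d<m\le N/2$, up to factors that depend only on $d$ and $\zeta$,*
$$
R(N,m)\asymp\frac\sigma\tau\,\frac{(N/m)^{m/(m-d)}}{\sqrt{\log(e+m/\log N)}},\qquad R^{\rm w}(N,m)\asymp\frac\sigma\tau\Big(\frac Nm\Big)^{m/(m-d)} .
$$

(iii) *If $m/\log N\to\infty$ and $m/N\to0$, then*
$$
R(N,m)=(1+o(1))\,\sqrt{\frac\pi2}\;\frac\sigma\tau\,\frac{N}{m\sqrt{\log(m/\log N)}} .
$$

The proof is in Appendix A.3. By Theorem 3, BFS is rate-optimal throughout this range if the noise is only known to be white. For Gaussian noise, BFS is rate-optimal when $m=O(\log N)$, and the Fejér estimator is rate-optimal for larger $m$.

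The lower bounds have different sources. For small $m$, the unconfounded frequencies look like one of many chance alignments. For large $m$, the confounder places its small coefficients on a fine lattice through zero. One lattice point then carries the unconfounded frequencies, and the noise hides the lattice.

## 4 Guarantees for DecoR

We now return to Setting 1. First, we let the exogenous variation be present at all frequencies. An example is a stationary Gaussian sequence whose spectral density is bounded below, observed over a growing horizon that we rescale to $[0,1]$. In the next result, the laws of the processes may depend on $n$.

**Corollary 1 (Consistency threshold).** *Fix $\sigma_\eta,\tau_\epsilon>0$ and assume that the basis is discretely orthonormal. Consider all instances of Setting 1 in which the covariance of $(\epsilon_{l/n})_{l\le n}$ dominates $\tau_\epsilon^2I$ and at least $m_n$ of $\widetilde U_1,\dots,\widetilde U_n$ vanish. An estimator of $\beta$ that is uniformly consistent over these instances exists if and only if*
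$$
\frac{m_n}n\sqrt{\log n}\to\infty .
$$
*In that case, DecoR with Algorithm 1 is such an estimator.*

The confounded fraction of the spectrum may therefore tend to one.

Second, we fix the processes and sample them more and more finely.

**Corollary 2 ($d+1$ frequencies suffice).** *Assume Setting 1, where the $\phi_k$ and the paths of $U$ and $\epsilon$ are continuous. Fix $N$. Suppose that $(\langle\epsilon,\phi_k\rangle)_{k\le N}$ has a nonsingular covariance matrix. Suppose also that $\langle U,\phi_k\rangle=0$ almost surely for all $k$ in an unknown set $S_0\subseteq\{1,\dots,N\}$ of size $d+1$. Then DecoR with BFS, run on the first $N$ frequencies with subset size $d+1$, is consistent. More precisely,*
$$
\|\hat\beta-\beta\|_\infty\in\mathcal O_{\mathbb P}\Big(n^{-1/2}+\max_{k\in S_0}|\widetilde U_k|\Big).
$$
*If the $\phi_k$ and the paths of $U$ are Hölder continuous with exponent $1/2$, the error is in $\mathcal O_{\mathbb P}(n^{-1/2})$.*

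Every frequency outside $S_0$ may be confounded here. Appendix A.4 proves both corollaries.

### 4.1 Example: Band-Limited Processes and Brownian Motion

In the band-limited experiments of Schur and Peters (2024), $d=1$ and $X=U+\epsilon$, where $\epsilon$ has 50 independent standard Gaussian coefficients. By Corollary 2, the rate $n^{-1/2}$ is attainable even if 48 of these 50 frequencies are confounded. The loss of consistency beyond one half that they report for Torrent is thus not forced by the model.

If $\epsilon$ is a Brownian motion, then $\mathrm{Var}\langle\epsilon,f\rangle=\int_0^1(\int_t^1f)^2dt>0$ for all $f\ne0$. The covariance condition of Corollary 2 therefore holds for every $N$.

## 5 Summary and Future Work

Exogenous variation in the covariate removes the one-half barrier for spectral deconfounding. We have determined the minimax error in the whole range beyond this barrier, with the exact constant when $\log N\ll m\ll N$.

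Several questions remain. First, we keep $d$ fixed and do not provide an efficient implementation of Algorithm 1. For growing $d$, computational limits like those studied by Compton and Schramm (2026) may appear. Second, our bounds use only the smallest exogenous variance among the chosen frequencies, and a decaying spectrum should call for weights. Third, we do not know the exact constant when $m/N$ has a positive limit.

## A Proofs

The letter $C$ denotes absolute constants, and subscripts indicate further dependence. We write $p_s$ for the $\mathcal N(0,s^2)$ density and $\mathbf e_j$ for the $j$th unit vector.

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Fix $S$ with $|S|=d+i$, $i\ge1$, and fix $j\le d$. Let $D_{S,j}$ be the distance from the $j$th column of $X_S$ to the span of $v_S$ and the other columns. Since $y_S-X_Sb=v_S-X_S(b-\beta)$,
$$
\|y_S-X_Sb\|_2\ge|b_j-\beta_j|\,D_{S,j}\qquad\text{for all }b. \tag{2}
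$$

Condition on $(h,v)$ and the other columns. The span has dimension at most $d$, so its orthogonal complement contains an $i$-dimensional subspace. The projection of the $j$th column onto this subspace is Gaussian with covariance $\tau^2I_i$, and hence has density at most $(2\pi\tau^2)^{-i/2}$. A ball of radius $t$ in $\mathbb R^i$ has volume at most $(2\pi et^2/i)^{i/2}$. Therefore
$$
\mathbb P(D_{S,j}\le t)\le\Big(\frac{\sqrt e\,t}{\tau\sqrt i}\Big)^i .
$$
For $t=\zeta\tau/(2\sqrt e\,d\,w(|S|))$, the right-hand side equals $(\zeta/2d)^i\binom N{|S|}^{-1}$. Summing over $j$ and $S$ gives at most $d\sum_{i\ge1}(\zeta/2d)^i\le\zeta$. Now apply (2). ∎

*Proof of Theorem 1.* Let $S_0$ consist of the first $m$ indices with $u_k=0$. The matrix $X_{S_0}$ has rank $d$ almost surely, and $z$ is independent of $(x,u)$. Hence $\mathbb E\,\mathrm{RSS}(S_0)=\sigma^2(m-d)$. By Markov's inequality, with probability at least $1-\zeta$, the set $\hat S$ selected by either method satisfies
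$$
w(|\hat S|)\sqrt{\mathrm{RSS}(\hat S)}\le w(m)\sqrt{\mathrm{RSS}(S_0)}\le\frac\sigma{\sqrt\zeta}\binom Nm^{1/(m-d)}.
$$
Apply Lemma 1 with $v=u+\sigma z$, and use $\binom Nm\le(eN/m)^m$. ∎

### A.2 Proof of Theorem 2

Condition on $(h,u)$, so that the points $(x_k,y_k)$ are independent. A *slab* is a set $A_{b,t}=\{(x,y):|y-x^\top b|\le t\}$. Let $\nu(A)$ be the number of points in $A$, and let $\bar\nu(A)=\mathbb E\nu(A)$. We need a version of the Vapnik–Chervonenkis relative deviation bound for points that are not identically distributed.

**Lemma 2.** *There is $\Delta\le C_d\sqrt{\log N}$ such that, with probability at least $1-1/N$, for all slabs $A$ and all $\theta\in(0,1]$,*
$$
|\nu(A)-\bar\nu(A)|\le\theta\bar\nu(A)+2\Delta^2/\theta .
$$

*Proof.* Let $\nu'$ count an independent copy of the sample. A slab is an intersection of two half-spaces in $\mathbb R^{d+1}$. By Sauer's lemma, slabs therefore cut out at most $\Pi=(2N+1)^{2d+4}$ subsets of the $2N$ points.

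Swap each point with its copy independently with probability $1/2$. This preserves the joint law. It turns $\nu(A)-\nu'(A)$ into a Rademacher sum whose squared coefficients add up to at most $\nu(A)+\nu'(A)$. Hoeffding's inequality and the bound $|\sqrt\nu-\sqrt{\nu'}|\sqrt{\nu+\nu'}\le|\nu-\nu'|$ give
$$
\mathbb P\big(\exists A:\ |\sqrt{\nu(A)}-\sqrt{\nu'(A)}|>\sqrt{2t}\big)\le2\Pi e^{-t}.
$$
For a fixed $A$ we have $\mathrm{Var}\,\nu'(A)\le\bar\nu(A)$. By Chebyshev's inequality, $|\sqrt{\nu'(A)}-\sqrt{\bar\nu(A)}|\le\sqrt2$ with probability at least $1/2$. Conditioning on the first sample, we obtain
$$
\mathbb P\big(\exists A:\ |\sqrt{\nu(A)}-\sqrt{\bar\nu(A)}|>\sqrt{2t}+\sqrt2\big)\le4\Pi e^{-t}.
$$
Take $t=\log(4\Pi N)$ and $\Delta=\sqrt{2t}+\sqrt2$. Outside this event, $|\nu-\bar\nu|\le2\Delta\sqrt{\bar\nu}+\Delta^2\le\theta\bar\nu+2\Delta^2/\theta$. ∎

*Proof of Theorem 2.* We choose $\ell_0$ so large that $T\ge3$, and we work on the event of Lemma 2.

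*Step 1: the score is close to its mean.* We have
$$
K'(t)=-\frac2T\int_0^Tf(\omega)\sin(\omega t)\,d\omega,\qquad f(\omega)=\omega\Big(1-\frac\omega T\Big)e^{\omega^2/2}.
$$
Here $f(0)=f(T)=0$, and $|f|,|f'|,|f''|\le CT^3e^{T^2/2}$ on $[0,T]$. Bound the integral directly for $t\le1$, and integrate by parts twice for $t>1$. This shows that $J=K+\psi$ satisfies
$$
|J'(t)|\le M(1+t)^{-2}\quad(t>0),\qquad M=CT^3e^{T^2/2}\ge1 .
$$
Since $J$ is even and vanishes at infinity, $\Lambda(b,s)=-\int_0^\infty J'(t)\,\nu(A_{b,st})\,dt$.

Apply Lemma 2 under the integral with $\theta(t)=|\psi'(t)|(1+t)^2/M\le1$. Writing $r_k=(y_k-x_k^\top b)/s$, we get, for all $(b,s)$,
$$
\begin{aligned}
|\Lambda-\mathbb E\Lambda|&\le\int_0^\infty|\psi'(t)|\,\bar\nu(A_{b,st})\,dt+2\Delta^2M^2\int_0^\infty\frac{dt}{(1+t)^4|\psi'(t)|}\\
&=\sum_k\mathbb E\psi(r_k)+\tfrac83\Delta^2M^2T^2 .
\end{aligned}
$$
The last term is at most $C_dT^8e^{T^2}\log N=C_dT^8e^{-\sqrt\ell}\,m$. Since $T\le\sqrt\ell$, this is less than $m/T$ if $\ell_0$ is large. Hence
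$$
\sum_k\mathbb EK(r_k)-\frac mT<\Lambda(b,s)<\sum_k\mathbb E(K+2\psi)(r_k)+\frac mT. \tag{3}
$$

*Step 2: the truth is accepted.* At $(\beta,\sigma)$, equation (1) gives $\sum_k\mathbb EK(r_k)=\sum_kF(Tu_k/\sigma)\ge m$. By (3), the pair $(\beta,\sigma)$ is accepted.

*Step 3: distant slopes are rejected.* Let $s\le\sigma$ and $\gamma=\|b-\beta\|_2>0$. The variable $r_k$ is Gaussian with variance $(\sigma^2+\tau^2\gamma^2)/s^2$. It is thus distributed as $V_k+Z$, where $Z$ is standard Gaussian and $V_k$ is an independent Gaussian with variance at least $\tau^2\gamma^2/s^2$.

The densities of $V_k$ and $r_k$ are at most $\sigma/(\sqrt{2\pi}\tau\gamma)$. By (1), $\mathbb EK(r_k)=\mathbb EF(TV_k)$. Using $\int F(Tv)\,dv=2\pi/T$ and $\int2\psi=8/T^2$, we find
$$
\mathbb E(K+2\psi)(r_k)\le\frac{\sqrt{2\pi}\,\sigma}{T\tau\gamma}\Big(1+\frac2T\Big).
$$
If $(b,s)$ is accepted, then by (3), $N$ times this bound exceeds $m(1-2/T)$. That is, $\gamma\le r_*$.

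*Step 4: the two versions.* The set of accepted pairs is open and contains $(\beta,\sigma)$. The infimum of the accepted scales is therefore less than $\sigma$, and Step 3 proves the claim for version (a).

For version (b), Steps 2 and 3 show that $\beta\in\mathcal C$. By its definition, $\mathcal C$ has Euclidean diameter at most $r_*$. Its bounding box thus contains $\beta$ and has sides of length at most $r_*$. ∎

### A.3 Proof of Theorem 3

Dividing $x$ by $\tau$ and $y$ by $\sigma$, we may assume $\sigma=\tau=1$. We start with two lemmas that are used in all lower bounds or in their constructions.

**Lemma 3.** *Consider two priors on $(\beta,h,u)$, one with $\beta_1\ge r$ and one with $\beta_1\le-r$. Suppose that under each prior, $u$ has fewer than $m$ zeros with probability at most $a$. Let $P_+$ and $P_-$ be the resulting laws of the data. If $2a+\mathrm{TV}(P_+,P_-)<1-2\zeta$, then the minimax error is at least $r$.*

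*Proof.* Suppose that an estimator attains a radius smaller than $r$. Its guarantee holds for every admissible deterministic $(\beta,h,u)$. The sign of $\hat\beta_1$ is then a test whose two error probabilities sum to at most $2\zeta+2a$. For any test, this sum is at least $1-\mathrm{TV}(P_+,P_-)$, a contradiction. ∎

For $D>0$, let $Q_D$ be the law of an independent pair $x\sim\mathcal N(0,2I_d)$, $q\sim\mathcal N(0,2D^2)$. The variable $q$ will serve as a noiseless response that is compatible with many slopes.

**Lemma 4.** *Let $(x,q)\sim Q_D$, $\|\beta\|_2\le D$ and $o=q-x^\top\beta$. Let $u$ be conditionally independent of $x$ given $o$. Then $(x,u)$ has the law of a pair $(h+\xi,u)$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $(h,u)$.*

*Proof.* The vector $x-\mathbb E[x\mid o]$ is independent of $(o,u)$. It is Gaussian with covariance
$$
2I-\frac{4\beta\beta^\top}{2D^2+2\|\beta\|_2^2}\succeq I .
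$$
Split off a standard Gaussian summand $\xi$, and let $h$ be the rest of $x$. ∎

#### At most $d$ unconfounded frequencies

*Proof of Theorem 3(i).* Fix $D>0$, and let $q\in\mathbb R^N$ be uniform on $[D,2D]^d\times[-2D,-D]^d\times[0,1]^{N-2d}$. Let $b^+$ and $b^-$ be its first and second blocks. Put $h_j=h_{d+j}=M\mathbf e_j$ for $j\le d$, and $h_k=0$ for $k>2d$. The two priors set $\beta=b^\pm$ and $u_k=Mq_k-h_k^\top\beta$. Each produces $d$ zeros, and
$$
y_k/M=q_k+(\xi_k^\top b^\pm+z_k)/M .
$$
Given $(\xi,z)$, the vector $y/M$ is the image of $q$ under an affine map that tends to the identity as $M\to\infty$. By dominated convergence, the law of $(\xi,y/M)$ tends to that of $(\xi,q)$ in total variation under both priors. The data are the same function of $(\xi,y/M)$ under both priors. Lemma 3 gives $R\ge D$, and $D$ was arbitrary. ∎

#### Few unconfounded frequencies

**Proposition 1.** *For every $c_0\ge1$ there is $c=c(c_0,d,\zeta)>0$ such that $R(N,m)\ge c\,(N/m)^{m/(m-d)}$ for all large $N$ and all $d<m\le c_0\log N$.*

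*Proof.* Let $D=(\kappa N/m)^{m/(m-d)}$, where $\kappa\in(0,1)$ is chosen below. For large $N$ we have $D\ge1$.

Draw $\beta$ uniformly from the Euclidean ball of radius $D/8$ around $\pm\frac38D\mathbf e_1$. Then $\|\beta\|_2\le D/2$ and $\pm\beta_1\ge D/4$. Draw a uniform set $S$ of size $m$, and generate the observations independently as follows.

- For $k\in S$, let $h_k\sim\mathcal N(0,I_d)$ and $u_k=0$.
- For $k\notin S$, let $(x_k,q_k)\sim Q_D$ and $u_k=q_k-x_k^\top\beta$. Lemma 4 shows that this is allowed.

Outside $S$, the observations have law $Q=\mathcal N(0,2I_d)\otimes\mathcal N(0,s^2)$, where $s^2=2D^2+1\ge3$. Inside $S$, they have density $L_\beta(x,y)=p_1(y-x^\top\beta)/p_s(y)$ with respect to $Q$. For an independent copy $(\beta',S')$ of $(\beta,S)$,
$$
1+\chi^2(P_\pm\|Q^{\otimes N})=\mathbb E\,\Gamma^{|S\cap S'|},\qquad \Gamma=\mathbb E_Q[L_\beta L_{\beta'}].
$$

We first bound $\Gamma$. Let $a=x^\top\beta$, $a'=x^\top\beta'$ and $\bar a=(a+a')/2$. From $y^2\le2(y-\bar a)^2+2\bar a^2$ and $s^2\ge2$, we get
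$$
\int\frac{p_1(y-a)\,p_1(y-a')}{p_s(y)}\,dy\le s\exp\Big(-\frac{(a-a')^2}4+\frac{\bar a^2}{s^2}\Big).
$$
Here $\bar a^2/s^2\le\|x\|_2^2/8$. The $\mathcal N(0,2I_d)$ density times $e^{\|x\|_2^2/8}$ equals $2^{d/2}$ times the $\mathcal N(0,4I_d)$ density. Integrating over $x$ therefore gives
$$
\Gamma\le\frac{2^{d/2}s}{\sqrt{1+2\|\beta-\beta'\|_2^2}}\le c_1W,\qquad W=\frac D{\max(1,\|\beta-\beta'\|_2)},\quad c_1=\sqrt3\cdot2^{d/2}.
$$
Comparing volumes of balls yields $\mathbb P(W>t)\le(8/t)^d$. Since $W\le D$,
$$
\mathbb EW^m\le8^d\frac m{m-d}D^{m-d}\le8^d(d+1)(\kappa N/m)^m. \tag{4}
$$

Next, $\Gamma^{|S\cap S'|}\le\sum_{A\subseteq S\cap S'}\Gamma^{|A|}$ and $\mathbb P(A\subseteq S')\le(m/N)^{|A|}$. With $\rho=c_1m/N$, it follows that $1+\chi^2\le\mathbb E(1+\rho W)^m$. We split this expectation into three parts.

- The event $W\le\sqrt N$ contributes at most $\exp(c_1m^2/\sqrt N)=1+o(1)$.
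- The event that $W>\sqrt N$ and $\rho W\le1/(4c_0)$ contributes at most $N^{1/4}(8/\sqrt N)^d=o(1)$.
- On the event $\rho W>1/(4c_0)$, we have $1+\rho W\le8c_0\rho W$. By (4), it contributes at most $8^d(d+1)(8c_0c_1\kappa)^m$.

For small $\kappa$ and large $N$, both $P_+$ and $P_-$ are thus as close to $Q^{\otimes N}$ in total variation as we wish. Lemma 3 gives $R\ge D/4\ge\frac14\kappa^{d+1}(N/m)^{m/(m-d)}$. ∎

#### Many unconfounded frequencies

In this part, $T,B\ge1$ are free parameters. Define
$$
g(w)=\frac B{2\pi}F(Bw)=\frac{1-\cos Bw}{\pi Bw^2},\qquad\delta=\frac{2\pi}{T+B}.
$$
Then $g$ is a density with characteristic function $\hat g(t)=(1-|t|/B)_+$. For $o\in\mathbb R$, let $\mu_o$ be the measure that puts mass $\delta g(j\delta-o)$ at the point $j\delta-o$, for each $j\in\mathbb Z$. In particular, $\mu_o(\{-o\})=\delta g(o)$.

**Lemma 5.** *Each $\mu_o$ is a probability measure whose characteristic function equals $\hat g$ on $[-T,T]$. Moreover,*
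$$
\bar\chi:=\sup_o\chi^2(\mu_o*p_1\,\|\,g*p_1)\le CBTe^{-T^2}.
$$

*Proof.* The function $g$ is continuous and $O(w^{-2})$, and $\hat g$ has compact support. Poisson summation therefore gives
$$
\hat\mu_o(t)=\sum_{l\in\mathbb Z}e^{il(T+B)o}\,\hat g(t+l(T+B)).
$$
The terms with $l\ne0$ vanish on $[-T,T]$, which proves the first claim.

At most two terms are nonzero at any $t$. Hence $\hat\mu_o-\hat g$ is bounded by $2$ and is $2$-Lipschitz. The function $f=\mu_o*p_1-g*p_1$ has Fourier transform $e^{-t^2/2}(\hat\mu_o-\hat g)(t)$. By Plancherel's theorem,
$$
\int(1+v^2)f(v)^2\,dv\le C\int_T^\infty(1+t^2)e^{-t^2}dt\le CTe^{-T^2}.
$$
On the other hand,
$$
(g*p_1)(v)\ge\frac{p_1(2)}{\pi B(|v|+2)^2}\int_{v-2}^{v+2}(1-\cos Bw)\,dw\ge\frac1{CB(1+v^2)} .
$$
Combining the two displays bounds $\int f^2/(g*p_1)$ as claimed. ∎

**Proposition 2.** *Consider a sequence of pairs $(N,m)$ with $m\le N/2$ and $\ell=\log(m/\log N)\to\infty$. Put $\alpha=m/N$.*

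(a) *If $\alpha\to0$, then $R(N,m)\ge(1-o(1))\sqrt{\pi/2}\,/(\alpha\sqrt\ell)$.*

(b) *For large $N$, $R(N,m)\ge1/(18\alpha\sqrt{2\log N})$.*

(c) *For large $N$, $R^{\rm w}(N,m)\ge1/(C\alpha)$.*

*Proof.* All three parts use one construction, with further parameters $D>0$ and $L\in(0,\infty]$. Given $\beta$ with $\|\beta\|_2\le D$, generate each observation independently as follows.

1. Draw $(x,q)\sim Q_D$ and put $o=q-x^\top\beta$.
2. Draw $w\sim\mu_o$ if $|o|\le L$, and $w\sim g$ otherwise.
3. Put $u=o+w$, so that $y=q+w+z$.

By Lemma 4, this defines a prior on $(h,u)$. The number of zeros of $u$ is binomial, with success probability
$$
\pi_0=\delta\,\mathbb E\big[g(o)1\{|o|\le L\}\big],\qquad o\sim\mathcal N(0,2D^2+2\|\beta\|_2^2).
$$
If $\liminf\pi_0/\alpha>1$, then by Chebyshev's inequality there are at least $m$ zeros with probability tending to one.

An observation is a function of $(x,q,w+z)$, so it suffices to bound distances between the laws of these triples. Let $P_\beta$ be the law of one triple, and let $Q=Q_D\otimes(g*p_1)$.

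*Part (a).* Fix $\kappa\in(0,1/2)$, and choose
$$
T=\sqrt{(1+\kappa)\ell},\qquad B=\kappa T,\qquad L=\frac2{\kappa B},\qquad D=\frac{(1-\kappa)^3\sqrt{\pi/2}}{\alpha(T+B)} .
$$
Then $L/D=C_\kappa\alpha\to0$. Let $\beta=\pm t\mathbf e_1$, with $t$ uniform on $[(1-\kappa)D,D]$.

We first count the zeros. We have $\int_{|w|>L}g\le4/(\pi BL)\le\kappa$, and the variance of $o$ lies in $[2D^2,4D^2]$. Hence
$$
\pi_0\ge\delta(1-\kappa)\frac{e^{-L^2/(4D^2)}}{2D\sqrt{2\pi}}=\frac{(1-o(1))\,\alpha}{(1-\kappa)^2},
$$
as required.

We next bound the divergence. Given $(x,q)$, the function $dP_\beta/dQ-1$ vanishes if $|o|>L$. Otherwise its squared norm in $L^2(g*p_1)$ is at most $\bar\chi$. Let $\beta'$ be an independent copy of $\beta$, and let $o'=q-x^\top\beta'$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_Q\Big[\frac{dP_\beta}{dQ}\frac{dP_{\beta'}}{dQ}\Big]\le1+\bar\chi\,Q_D(|o|\le L,\ |o'|\le L).
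$$
The event on the right requires $|x^\top(\beta-\beta')|\le2L$. This has probability at most $V:=\min(1,2L/\|\beta-\beta'\|_2)$. Given $x$, the event $|o|\le L$ has probability at most $L/D$.

Put $\lambda=N\bar\chi L/D$. Since $V\in[0,1]$, convexity gives
$$
\chi^2\big(\mathbb E_\beta P_\beta^{\otimes N}\,\big\|\,Q^{\otimes N}\big)\le\mathbb Ee^{\lambda V}-1\le(e^\lambda-1)\,\mathbb EV\le C_\kappa(e^\lambda-1)\sqrt\alpha. \tag{5}
$$
The last step uses $\mathbb EV\le\mathbb E(2L/\|\beta-\beta'\|_2)^{1/2}\le4\sqrt{L/(\kappa D)}$. By Lemma 5,
$$
\lambda\le C_\kappa\,mT^2e^{-T^2}\le C_\kappa\,\ell e^{-\kappa\ell}\log N .
$$
Along the pairs with $m\ge\sqrt N$, this tends to zero. Along those with $m<\sqrt N$, we have $e^\lambda=N^{o(1)}$ and $\sqrt\alpha\le N^{-1/4}$. In both cases, (5) tends to zero for either sign.

Lemma 3 now gives $R\ge(1-\kappa)D$ for large $N$. Letting $\kappa\to0$ proves (a).

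*Parts (b) and (c).* Choose $B=9T$, $L=\infty$, $D=1/(18T\alpha)$ and $\beta=\pm D\mathbf e_1$. Then $\pi_0=\frac9{10}\mathbb EF(Z/\alpha)$, where $Z$ is standard Gaussian.

The function $a\mapsto a\,\mathbb EF(aZ)=\int F(t)p_1(t/a)\,dt$ is increasing, and $F(t)\ge1-t^2/12$. Since $1/\alpha\ge2$,
$$
\pi_0\ge\tfrac9{10}\cdot2\alpha\,\mathbb EF(2Z)\ge\tfrac65\alpha .
$$

For (b), take $T=\sqrt{2\log N}$. Then $\chi^2(P_\beta^{\otimes N}\|Q^{\otimes N})\le e^{N\bar\chi}-1\to0$, and Lemma 3 gives $R\ge D$.

For (c), let the $z_k$ be i.i.d. with density proportional to $F(c\,\cdot)^2$. This density is symmetric and $O(t^{-4})$, so we can choose $c$ to make its variance one. Its characteristic function vanishes outside $[-2c,2c]$. Take $T=\max(1,2c)$. By Lemma 5, the law of $w+z$ does not depend on $o$. The data thus have the same law for both signs, and Lemma 3 gives $R^{\rm w}\ge D$. ∎

#### Conclusion of the proof

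*Proof of Theorem 3(ii) and (iii).* Part (iii) follows from Theorem 2 for version (b) and from Proposition 2(a).

For part (ii), note that $0<R\le R^{\rm w}<\infty$ for each pair $(N,m)$. Finiteness follows from Theorem 1. Positivity follows from Lemma 3 with $h=u=0$ and $\beta=\pm r\mathbf e_1$ for small $r$. It therefore suffices to prove the bounds along sequences with $N\to\infty$. Every such sequence has a subsequence of one of the following three kinds.

1. The ratio $m/\log N$ is bounded. Then Theorem 1 and Proposition 1 give both bounds for both quantities.
2. We have $m/\log N\to\infty$ and $m/N\to0$. Then $(N/m)^{d/(m-d)}\to1$. The claim for $R$ follows from (iii). The claim for $R^{\rm w}$ follows from Theorem 1 and Proposition 2(c).
3. The ratio $m/N$ is bounded away from zero. Then $\ell\sim\log N$. The claim for $R$ follows from Theorem 2 and Proposition 2(b). The claim for $R^{\rm w}$ follows as in the second case. ∎

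### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The covariance of $(\widetilde\epsilon_k)_{k\le n}$ dominates $(\tau_\epsilon^2/n)I$. By Section 2, the transformed data follow Setting 2 with $N=n$ and $\sigma/\tau=\sigma_\eta/\tau_\epsilon$. If $m_n\sqrt{\log n}/n\to\infty$, then $\ell\sim\log n$, so that $r_*\to0$ in Theorem 2.

Conversely, the transform is invertible. Every instance of Setting 2 with $\sigma=\sigma_\eta/\sqrt n$ and $\tau=\tau_\epsilon/\sqrt n$ arises from $H=\sum_kh_k\phi_k$, $U=\sum_ku_k\phi_k$ and a white Gaussian $\epsilon$. If $m_n\le Cn/\sqrt{\log n}$ along a subsequence, Theorem 3(i) and (ii) show that $R(n,m_n)$ stays bounded away from zero along it. ∎

*Proof of Corollary 2.* A Gaussian process with continuous paths has a continuous covariance function. By convergence of Riemann sums, the covariance of $(\widetilde\epsilon_k)_{k\le N}$ tends to that of $(\langle\epsilon,\phi_k\rangle)_{k\le N}$. It therefore dominates $\tau^2I$ for some fixed $\tau>0$ and all large $n$.

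Hence Lemma 1 applies with $v=\widetilde U+\widetilde\eta$. The set selected by BFS has RSS at most $\mathrm{RSS}(S_0)\le\|v_{S_0}\|_2^2$. With probability at least $1-\zeta$,
$$
\|\hat\beta-\beta\|_\infty\le\frac{2\sqrt e\,d}{\zeta\tau}\binom N{d+1}\big(\|\widetilde U_{S_0}\|_2+\|\widetilde\eta_{S_0}\|_2\big).
$$
Each $\widetilde\eta_k$ is centred with variance $O(1/n)$. For $k\in S_0$, the quantity $\widetilde U_k$ is a Riemann sum for $\langle U,\phi_k\rangle=0$. It tends to zero almost surely, and under the Hölder condition it is almost surely $O(n^{-1/2})$. ∎
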